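# Validated Nearest Neighbor Classifier for Functional Data: Exact Conditions for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a function space, the $k$-nearest neighbor classifier can be inconsistent even when the features are Gaussian. Existing theory fixes $k$ in advance, whereas in practice $k$ is selected by validation. We determine exactly when the validated classifier is consistent for every regression function. In any separable metric space without distance ties, we give a necessary and sufficient condition on the feature distribution. When it fails, not even an oracle choice of $k$ is consistent. For Gaussian features in a Hilbert space, the condition becomes an explicit integral test on the covariance eigenvalues. For eigenvalues $\exp(-\kappa i/\log i)$, validation is consistent if and only if $\kappa>(\pi^2-9)/18$, although no deterministic sequence $k_n$ is consistent for any $\kappa$. Below this threshold, and for Brownian motion, there are noiseless problems on which the best $k$ has asymptotic error arbitrarily close to $1/2$.

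**Keywords:** Nearest Neighbors, Data-Driven Tuning, Functional Data, Gaussian Measures, Phase Transition

## 1 Introduction

The nearest neighbor (NN) classifier requires only a distance, which has made it a standard method for curves and other functional data (Baíllo and Cuevas, 2008). Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. The feature $X$ has law $\mu$ on a separable metric space $(\mathcal X,d)$, the label $Y$ is binary, and $\eta(x)=\mathbb P(Y=1\mid X=x)$. Write $\hat\eta_k(x)$ for the average label of the $k$ sample points closest to $x$, and let $\hat f_k=\mathbb I(\hat\eta_k\ge1/2)$.

The regret of a classifier $f$ is its error minus that of the Bayes classifier $f^*=\mathbb I(\eta\ge1/2)$:
$$\mathcal R(f)=\int|2\eta-1|\,\mathbb I(f\ne f^*)\,d\mu .$$
We write $R_k$ for the random variable $\mathcal R(\hat f_k)$. A learning rule is **$\mu$-consistent** if its expected regret tends to zero for every measurable $\eta:\mathcal X\to[0,1]$. This paper asks for which $\mu$ the NN classifier is $\mu$-consistent when $k$ is chosen from the data.

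**Notation:** All sets are Borel, and $E^c$ is the complement of $E$. The standard normal density is $\phi$. The letter $C$ denotes absolute constants, and $C_a$ denotes constants depending only on $a$.

### 1.1 Related Work

In Euclidean space, every sequence with $k_n\to\infty$ and $k_n/n\to0$ is $\mu$-consistent for all $\mu$ (Stone, 1977). Cérou and Guyader (2006) extended this to metric spaces in which ball averages of $\eta$ converge to $\eta$. Pestov (2025) explained that this convergence is needed almost everywhere rather than in measure, and completed the description of the spaces in which every $\mu$ is covered. Infinite-dimensional Hilbert space is not among them.

The obstruction already occurs for Gaussian measures. Preiss (1981) found one with a set of measure less than one that has density one almost everywhere, and Preiss, Riss and Tišer (2021) strengthened the example. Györfi et al. (2026) discuss this obstruction for NN regression. In the positive direction, let $\lambda_i$ be the covariance eigenvalues. Ball averages of bounded functions converge in measure if $\sup_i\lambda_{i+1}/\lambda_i<1$ (Preiss and Tišer, 1982), and almost everywhere if $\lambda_{i+1}/\lambda_i\le i^{-\alpha}$ with $\alpha>5/2$ (Tišer, 1988). Two recent preprints, arXiv:2612.15441 and arXiv:2612.20851, return to this differentiation problem. The obstruction can be avoided by assuming $\eta$ continuous (Baíllo and Cuevas, 2008), by projecting the features (Biau et al., 2005), or by using another classifier (Hanneke et al., 2021).

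The usual proof that validation is consistent compares it with a deterministic sequence already known to be consistent (Devroye et al., 1996). It says nothing when there is no such sequence. Another approach, analyzed in Euclidean space by Balsubramani et al. (2019), Cai and Wei (2021) and Liu et al. (2021), increases $k$ until the vote becomes significant. We know of no earlier necessary and sufficient condition on $\mu$ for consistency with a data-driven $k$.

### 1.2 Our Contribution

**(1) A criterion in general metric spaces.** Validation is $\mu$-consistent exactly when no set attracts a fixed surplus of neighbors at all small scales (Theorem 1).

**(2) An integral test for Gaussian features.** We evaluate this criterion for every infinite-dimensional Gaussian measure on a Hilbert space, with no regularity assumption on the spectrum (Theorem 2). The test yields a phase transition with an explicit constant (Theorem 4).

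**(3) A separation from fixed choices of $k$.** Validation is $\mu$-consistent for measures under which all deterministic sequences and the stopping rules above are not (Theorem 3). By the theorem of Cérou and Guyader, almost everywhere differentiation fails for these measures. No improvement of Tišer's theorem can therefore give our positive result.

The proofs use three known devices. We control the votes simultaneously in $k$, as in the three papers on stopping rules. We replace a ball by an exponential tilt, as in random coding (Zamir and Rose, 2001; Dembo and Kontoyiannis, 2002). We bound mixtures by a truncated second moment, as in minimax testing (Ingster and Suslina, 2003).

Section 2 describes the classifier, Section 3 states its asymptotic properties, and Section 4 treats examples. The Appendix contains the proofs.

## 2 Validated Nearest Neighbor Classifier

We use $n$ observations for training and $n$ further observations for validation.

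> **Algorithm 1: Validated NN Classifier**
>
> **Input:** independent training and validation samples, each of size $n$.
>
> 1. Construct $\hat f_1,\dots,\hat f_n$ from the training sample.
> 2. Let $\hat k$ be the smallest minimizer of the number of validation errors of $\hat f_k$.
>
> **Output:** $\hat f_{\hat k}$.

Hoeffding's maximal inequality, applied conditionally on the training sample, gives
$$\mathbb E\min_kR_k\le\mathbb ER_{\hat k}\le\mathbb E\min_kR_k+\sqrt{2\log(2n)/n}.\tag{1}$$

For $0<p\le1$, let $B_p(x)$ be the set of $w$ such that $\mu\{w':d(x,w')\le d(x,w)\}\le p$. In the absence of ties, this is a ball of mass $p$. Define
$$A_pf(x)=\frac1p\int_{B_p(x)}f\,d\mu,\qquad \mu_p(E)=\int A_p\mathbb I_E\,d\mu .$$
The vote $\hat\eta_k$ estimates $A_{k/n}\eta$, and $\mu_p$ is the law of a random neighbor of a random query.

Votes go wrong when $\mu_p$ puts substantial mass on a set of small $\mu$-measure, a form of the hubness described by Radovanović et al. (2010). A fixed sequence $k_n$ is defeated by a small set that captures the neighbors at infinitely many of its scales. To defeat validation, a single small set must capture them at every sufficiently small scale.

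## 3 Asymptotic Properties

### 3.1 Technical Assumptions

**Assumption 1** (No Ties). For all $x\in\mathcal X$ and $r\ge0$, $\mu\{w:d(x,w)=r\}=0$.

**Assumption 2** (Gaussian Features). $\mathcal X$ is a Hilbert space with orthonormal basis $(e_i)_{i\ge1}$, and $X=\sum_i\sqrt{\lambda_i}z_ie_i$. Here the $z_i$ are independent standard normal variables, $\lambda_i>0$ and $\sum_i\lambda_i<\infty$.

Assumption 2 implies Assumption 1. After translation and restriction to the support, it covers every Gaussian measure of infinite rank on a separable Hilbert space.

### 3.2 Theoretical Results in General Metric Spaces

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) Algorithm 1 is $\mu$-consistent.*

*(b) $\mathbb E\min_{k\le n}R_k\to0$ for every $\eta$.*

*(c) $\liminf_{p\to0}\mu_p(E)\le\mu(E)$ for every set $E$.*

*(d) For each $\epsilon>0$ there is $\epsilon'>0$ such that $\mu(E)\le\epsilon'$ implies $\liminf_{p\to0}\mu_p(E)\le\epsilon$.*

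See Appendix A.3 for the proof.

The minimum in (b) is inside the expectation. When (c) fails, so does every method that selects one $k$ for all queries, including leave-one-out cross-validation and an oracle that knows $\eta$. Condition (d) weakens the domination condition of Stone (1977) by allowing the good scales to depend on $E$.

### 3.3 Theoretical Results with Gaussian Features

For $u\in\mathbb R$, put
$$\rho_i(u)=\frac{\lambda_i}{\lambda_i+e^{-u}},\qquad\delta_i(u)=\rho_i(1-\rho_i),\qquad D(u)=\frac12\sum_i\big[-\delta_i-\log(1-\delta_i)\big].$$
The function $D(u)$ is a smoothed count of the eigenvalues comparable to $e^{-u}$. For real $a$, define
$$I(a)=\int_0^\infty\exp\Big(-D(u)-a\sqrt{D(u)}\Big)\,du .$$

**Theorem 2.** *Let Assumption 2 hold.*

*(a) Algorithm 1 is $\mu$-consistent if and only if $I(a)=\infty$ for every $a>0$.*

*(b) If $I(a)<\infty$ for every real $a$, then for each $\epsilon>0$ there is a $\{0,1\}$-valued $\eta$ such that*
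$$\liminf_{n\to\infty}\mathbb E\min_{k\le n}R_k\ge\frac12-\epsilon .$$

See Appendix A.4 for the proof.

The constant $1/2$ cannot be increased, because $k=n$ has asymptotic error at most $1/2$.

The role of $D$ is explained by the next lemma. Let $\nu_u$ be the centered Gaussian measure with eigenvectors $e_i$ and eigenvalues $\lambda_i(1-\delta_i(u))$. Its Kullback–Leibler divergence from $\mu$ is $D(u)$. Set
$$q(u)=\prod_i(1-\rho_i)^{1/2}e^{\delta_i/2}.$$
Since $(\log q)'=-\frac12\sum_i\rho_i^2(3-2\rho_i)$ and $q(-\infty)=1$, the function $q$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$.

**Lemma 1** (Law of a Neighbor). *Under Assumption 2, for each $\epsilon\in(0,1)$ there is $L<\infty$ such that, for all sufficiently large $u$ and all sets $E$,*
$$\mu_{q(u)}(E)\le L\nu_u(E)+\epsilon,\qquad\nu_u(E)\le L\mu_{q(u)}(E)+\epsilon .$$

See Appendix A.2 for the proof.

Thus a neighbor has too little variance in the directions whose eigenvalues are near $e^{-u}$. Capturing a fixed fraction of the neighbors at that scale costs $\mu$-measure about $\exp(-D-a\sqrt D)$. Theorem 2 tests whether these costs have a finite total.

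For comparison, consider two other ways of choosing $k$. The first is a deterministic sequence. The second is a *stopping rule*, which predicts $\hat f_k(x)$ for the least $k$ with $\sqrt k\,|\hat\eta_k(x)-1/2|>\tau_n$. Here $\tau_n\to\infty$ and $\tau_n^2/n\to0$, the usual choice being of order $\sqrt{\log n}$. The rule may act arbitrarily if no $k\le\lceil16\tau_n^2\rceil$ qualifies.

**Theorem 3.** *Let Assumption 2 hold.*

*(a) Suppose $k_n\to\infty$ and $k_n/n\to0$, and put $u_n=q^{-1}(k_n/n)$. Then $\hat f_{k_n}$ is $\mu$-consistent if and only if $\limsup_nD(u_n)<\infty$.*

*(b) If $D(u)\to\infty$ as $u\to\infty$, then no deterministic sequence and no stopping rule is $\mu$-consistent.*

See Appendix A.5 for the proof.

## 4 Examples

If $\sup_i\lambda_{i+1}/\lambda_i<1$, then $D$ is bounded and validation is $\mu$-consistent. For Brownian motion in $L^2[0,1]$, the eigenvalues are $\pi^{-2}(i-1/2)^{-2}$, so $D(u)$ is at least of order $e^{u/2}$. For $\lambda_i=\exp(-i^\gamma)$ with $0<\gamma<1$, it is at least of order $u^{1/\gamma-1}$. Theorem 2(b) applies in both cases. The transition occurs between these regimes and geometric decay.

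**Theorem 4.** *Let Assumption 2 hold with $\lambda_i=\exp(-\kappa i/\log i)$ for $i\ge3$, where $\kappa>0$, and put*
$$\kappa^*=\frac{\pi^2-9}{18}\approx0.0483 .$$
*Algorithm 1 is $\mu$-consistent if and only if $\kappa>\kappa^*$. For $\kappa<\kappa^*$, the conclusion of Theorem 2(b) holds. For every $\kappa$, no deterministic sequence and no stopping rule is $\mu$-consistent.*

See Appendix A.6 for the proof.

The worst-case limiting regret of validation is therefore $0$ above $\kappa^*$ and $1/2$ below it.

## 5 Conclusion

We have characterized the tie-free feature distributions for which a data-driven $k$ makes the NN classifier consistent, and made the characterization explicit for Gaussian features. In infinite dimensions, tuning can decide whether the classifier converges at all. General query-dependent choices of $k$, and explicit tests for non-Hilbert norms, are not covered by these results.

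## Appendix: Mathematical Proofs

### A.1 Preliminary Lemmas

The balls $B_p(x)$ are nested, so for $0\le f\le1$ and $p\le p'$,
$$|A_{p'}f-A_pf|\le1-p/p'.\tag{A1}$$

**Lemma 2.** *There are absolute constants $r_K\to0$ such that, under Assumption 1, for all $x$, $\eta$ and $n\ge K$,*
$$\mathbb E\Delta_K(x)\le r_K,\qquad\text{where }\Delta_K(x)=\max_{K\le k\le n}|\hat\eta_k(x)-A_{k/n}\eta(x)|.$$

*Proof.* Let $M$ count the sample points in $B_{k/n}(x)$, and let $M_1$ count those with label 1. They are binomial with means $k$ and $kA_{k/n}\eta(x)\le k$. The points in the ball and the $k$ nearest neighbors form nested sets, so $|k\hat\eta_k(x)-M_1|\le|M-k|$. Bernstein's inequality for $M$ and $M_1$ and a union bound give
$$\mathbb P(\Delta_K(x)>\epsilon)\le4\sum_{k\ge K}e^{-k\epsilon^2/10},\qquad0<\epsilon\le1 .$$
Since $\Delta_K\le1$, the claim follows. ∎

**Lemma 3.** *Let $U=\sum_j[a_j(\xi_j^2-1)+b_j\xi_j]$, where the $\xi_j$ are independent standard normal variables. Suppose $|a_j|\le1/2$, $\sum_ja_j^2\ge1$ and $v=\sum_j(2a_j^2+b_j^2)<\infty$. Then $U$ has a density $f$, and*
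$$\sup_y\big|\sqrt v\,f(y)-\phi(y/\sqrt v)\big|\to0\quad\text{as }v\to\infty,$$
*uniformly over such coefficients.*

*Proof.* The characteristic function is
$$\chi(s)=\prod_j(1-2\mathrm ia_js)^{-1/2}\exp\Big(-\mathrm ia_js-\frac{b_j^2s^2}{2(1-2\mathrm ia_js)}\Big).$$
Because $1+s^2\ge1+4a_j^2s^2\ge(1+s^2)^{4a_j^2}$,
$$|\chi(s)|\le(1+s^2)^{-\sum a_j^2}\exp\Big(-\frac{s^2\sum b_j^2}{2(1+s^2)}\Big).$$
This is at most $e^{-vs^2/4}$ for $|s|\le1$, and at most $2e^{-v/4}/(1+s^2)$ for $|s|>1$. Also $\log\chi(s)=-vs^2/2+O(v|s|^3)$ for $|s|\le1/2$, with an absolute constant. Hence $\chi(s/\sqrt v)\to e^{-s^2/2}$ in $L^1(\mathbb R)$ along any sequence with $v\to\infty$. Fourier inversion finishes the proof. ∎

Under Assumption 2, write $y_i=\log(1/\lambda_i)$, $\Gamma(u,s)=\sum_i\delta_i(u)\delta_i(s)$ and $h_u=d\nu_u/d\mu$.

**Lemma 4.** *The following hold.*

*(i) $\frac14e^{-|u-y_i|}\le\delta_i(u)\le e^{-|u-y_i|}$, $3D(u)\le\Gamma(u,u)\le4D(u)$, and $|D'|\le3D$.*

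*(ii) Under $\nu_u$, $\log h_u=D(u)-\frac12\sum_i\delta_i(\omega_i^2-1)$ with independent standard normal $\omega_i$. Its variance lies in $[D(u),2D(u)]$.*

*(iii) $\int h_uh_s\,d\mu\le e^{\Gamma(u,s)}$.*

*(iv) $\|\nu_u-\nu_s\|_{\rm TV}\le C|u-s|\sqrt{D(s)}$ for $|u-s|\le1$.*

*Proof.* We have $\delta_i=t/(1+t)^2\le1/4$ with $t=e^{-|u-y_i|}$, and $\delta_i'=(1-2\rho_i)\delta_i$. For $\delta\le1/4$, the quantity $-\delta-\log(1-\delta)$ lies in $[\delta^2/2,2\delta^2/3]$. Moreover $|D'|\le\frac12\sum_i\delta_i^2/(1-\delta_i)$. These facts give (i).

Since $\sum_i\delta_i<\infty$, the density at $w=\sum_i\sqrt{\lambda_i}w_ie_i$ is
$$h_u(w)=\prod_i(1-\delta_i)^{-1/2}\exp\Big(-\frac{\delta_iw_i^2}{2(1-\delta_i)}\Big).$$
This gives (ii), with variance $\Gamma(u,u)/2$. Gaussian integration gives $\int h_uh_s\,d\mu=\prod_i(1-\delta_i(u)\delta_i(s))^{-1/2}$, which implies (iii). Finally,
$$\mathrm{KL}(\nu_u\|\nu_s)\le C\sum_i(\delta_i(u)-\delta_i(s))^2\le C(u-s)^2D(s),$$
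and Pinsker's inequality yields (iv). ∎

### A.2 Proof of Lemma 1

Write $q=q(u)$ and $N=\sum_i\rho_i^2$. Both $N$ and $\sum_i\rho_i^4$ tend to infinity with $u$.

*Step 1: change of measure.* Let $z_i,\xi_i$ be independent standard normal variables, and set
$$X=\sum_i\sqrt{\lambda_i}z_ie_i,\qquad W=\sum_i\sqrt{\lambda_i}\big(\rho_iz_i+\sqrt{1-\rho_i}\,\xi_i\big)e_i .$$
Then $X\sim\mu$ and $W\sim\nu_u$. Completing the square shows that the law of $W$ given $X=x$ is
$$Q_x(dw)=\frac{\exp(-e^u\|x-w\|^2/2)}{Z(x)}\mu(dw),\qquad Z(x)=\prod_i(1-\rho_i)^{1/2}e^{-\rho_iz_i^2/2}.$$
Put $G(x,w)=e^u\|x-w\|^2/2+\log(Z(x)/q)$, so that $e^GQ_x=\mu/q$. As $G$ increases with the distance, $B_q(x)=\{w:G(x,w)\le\gamma(x)\}$ for some $\gamma(x)$. Writing $G=G(X,W)$, we obtain
$$\mathbb E\big[e^G\mathbb I(G\le\gamma(X))\mid X\big]=1,\qquad\mu_q(E)=\mathbb E\big[e^G\mathbb I(G\le\gamma(X),\,W\in E)\big].\tag{A2}$$

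*Step 2: conditional laws of $G$.* In coordinates,
$$G=\frac12\sum_i\Big[\rho_i(\xi_i^2-1)-2\rho_i\sqrt{1-\rho_i}\,\xi_iz_i-\rho_i^2(z_i^2-1)\Big],$$
so $\mathbb EG^2\le2N$. Let $m_X,v_X$ be the conditional mean and variance given $X$. Then $G-m_X$ has the form in Lemma 3 with $a_i=\rho_i/2$, and $v_X\ge N/2$ always.

To condition on $W$, put $\sigma_i^2=1-\delta_i$ and
$$\omega_i=\frac{\rho_iz_i+\sqrt{1-\rho_i}\,\xi_i}{\sigma_i},\qquad\zeta_i=\frac{\sqrt{1-\rho_i}\,z_i-\rho_i\xi_i}{\sigma_i}.$$
These are independent standard normal variables, and conditioning on $W$ is conditioning on $(\omega_i)$. Substitution shows that $G-m_W$ has the form in Lemma 3 in the variables $\zeta_i$, with
$$a_i=\frac{\rho_i^2}{2\sigma_i^2}\le\frac12,\qquad b_i=-\frac{\rho_i\sqrt{1-\rho_i}}{\sigma_i^2}\,\omega_i .$$
Thus $v_W\ge\sum_i[\rho_i^4/2+\rho_i^2(1-\rho_i)\omega_i^2]$. This sum has mean at least $N/2$ and variance at most $2N$, so
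$$\mathbb P(v_W<N/4)\le32/N.\tag{A3}$$

Call a value of $X$, or of $W$, *good* if its conditional moments satisfy $m^2+v\le4N/\epsilon$ and $v\ge N/4$. By Markov's inequality and (A3), for large $u$, $X$ fails to be good with probability at most $\epsilon/2$, and $W$ with probability at most $\epsilon$. By Lemma 3 there is $c=c(\epsilon)\in(0,1)$ such that, for large $u$, the conditional density of $G$ is:

- at most $N^{-1/2}$ everywhere, given any $X$ or given any $W$ with $v_W\ge N/4$;
- at least $cN^{-1/2}$ on $[0,\sqrt N]$, given a good $X$ or given a good $W$.

*Step 3: comparison.* Let $\gamma_0=\log\sqrt N$ and $\gamma_1=\log(3\sqrt N/c)$. Both lie in $[0,\sqrt N]$ for large $u$. The first identity in (A2) and the upper density bound give $\gamma(x)\ge\gamma_0$ for all $x$. For good $x$, the lower density bound gives $\gamma(x)\le\gamma_1$, because $cN^{-1/2}(e^{\gamma_1}-1)>1$.

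Now use the second identity in (A2) and condition on $W$. First,
$$\mu_q(E)\ge\mathbb E\big[e^G\mathbb I(G\le\gamma_0,\ W\in E,\ W\text{ good})\big]\ge\frac c2\big(\nu_u(E)-\epsilon\big).$$
Second, values of $X$ that are not good contribute at most $\epsilon/2$ to $\mu_q(E)$, by the first identity. With (A3),
$$\mu_q(E)\le\frac\epsilon2+\mathbb E\big[e^G\mathbb I(G\le\gamma_1,\ W\in E)\big]\le\frac\epsilon2+\frac3c\nu_u(E)+\frac{32e^{\gamma_1}}N .$$
The last term tends to zero, so $L=3/c$ works. ∎

### A.3 Proof of Theorem 1

The implications (a)⇒(b) and (c)⇒(d) are immediate.

*(d)⇒(a).* Fix $\eta$ and $\epsilon>0$, and take $\epsilon'\le\epsilon$ as in (d). Bounded continuous functions are dense in $L^1(\mu)$. Hence there is a continuous $\eta_0:\mathcal X\to[0,1]$ for which $E=\{|\eta-\eta_0|>\epsilon\}$ has $\mu(E)\le\epsilon'$. For $x$ in the support of $\mu$, the radius of $B_p(x)$ tends to zero with $p$, so $A_p\eta_0(x)\to\eta_0(x)$. The triangle inequality gives
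$$\int|A_p\eta-\eta|\,d\mu\le3\epsilon+\mu_p(E)+o(1),\qquad p\to0.\tag{A4}$$
By (d), the left side is at most $5\epsilon$ for some $p$. Since $R_k\le2\int|\hat\eta_k-\eta|\,d\mu$, Lemma 2 and (A1) give $\limsup_n\mathbb ER_{\lceil pn\rceil}\le10\epsilon$. Apply (1) and let $\epsilon\to0$.

*(b)⇒(c).* Suppose $E$ violates (c), and put $J(p)=\int_{E^c}A_p\mathbb I_E\,d\mu$. Since $J(p)\ge\mu_p(E)-\mu(E)$, it is bounded away from zero for small $p$. Since $pJ(p)$ is nondecreasing,
$$b=\frac14\inf_{0<p\le1}J(p)>0 .$$
Note that $4b\le\mu(E^c)\le1$. Let $\eta=1$ on $E$ and $\eta=1/2-b$ elsewhere. Then $\eta\ge1/4$, and for every $p$,
$$\int_{E^c}(A_p\eta-1/2)\,d\mu\ge-b+J(p)/2\ge b .$$

Let $T_k=\mu\{x\notin E:\hat f_k(x)=1\}$. We have $R_k\ge2bT_k$ and $T_k\ge2\int_{E^c}(\hat\eta_k-1/2)\,d\mu$. Choose $K$ with $r_K\le b/2$. By Lemma 2, $T'=\min_{k\ge K}T_k$ satisfies $\mathbb ET'\ge b$.

For smaller $k$, let $T''$ be the measure of the set of $x\notin E$ whose $K$ nearest neighbors all have label 1. Then $T_k\ge T''$ for $k\le K$, and
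$$\mathbb E[T''\mid X_1,\dots,X_n]\ge4^{-K}\mu(E^c)\ge4^{1-K}b .$$
Given the features, $T'$ and $T''$ are nondecreasing functions of the independent labels. They are therefore conditionally nonnegatively correlated, by Harris's (1960) inequality. As both lie in $[0,1]$,
$$\mathbb E\min_kR_k\ge2b\,\mathbb E[T'T'']\ge2\cdot4^{1-K}b^3$$
for all $n\ge K$. This contradicts (b). ∎

### A.4 Proof of Theorem 2

**Lemma 5.** *If $I(a)=\infty$ for all $a>0$, then $\liminf_{u\to\infty}\nu_u(E)\le2\sqrt{\mu(E)}$ for every $E$.*

*Proof.* Fix $a>0$ and $u_0>0$, and put $\theta=\exp(-D-a\sqrt D)$. Since $(1+D)^2\le Ce^{\sqrt D}$ and $I(a+1)=\infty$, the integral of $\theta/(1+D)^2$ over $[u_0,\infty)$ diverges. Averaging over shifts of the integer grid gives a finite set $\mathcal J\subset[u_0,\infty)$, with points at least 1 apart, such that
$$\sum_{u\in\mathcal J}\frac{\theta(u)}{(1+D(u))^2}\ge450.\tag{A5}$$

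We extract a weakly correlated subset. Join distinct $u,u'\in\mathcal J$ by an edge if $\Gamma(u,u')>1$. Suppose $u<s<u'$ all have $D\le M$, and both gaps are at least $l=\lceil M\rceil+3$. By Lemma 4(i), $\delta_i(u')\le4e^{-l}\delta_i(s)$ if $y_i\le s$, and $\delta_i(u)\le4e^{-l}\delta_i(s)$ otherwise. By the Cauchy–Schwarz inequality,
$$\Gamma(u,u')\le4e^{-l}\big[\Gamma(u,s)+\Gamma(s,u')\big]\le32Me^{-l}<1.\tag{A6}$$
Consequently, a vertex with $D=M$ is adjacent to fewer than $2l$ vertices with $D\le M$ on each side of it. Otherwise that vertex, together with the $l$th and $2l$th of them, would contradict (A6).

Color $\mathcal J$ greedily with positive integers in order of increasing $D$. The color of $u$ is at most $4(\lceil D(u)\rceil+3)-1\le15(1+D(u))$. Let $S_j$ be the sum of $\theta$ over color $j$. Then (A5) gives $\sum_jS_j/j^2\ge2$. Some color class $\mathcal U$ therefore has $S=\sum_{u\in\mathcal U}\theta(u)\ge1$, and $\Gamma\le1$ between its distinct points.

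Put
$$\tilde h_u=h_u\,\mathbb I(h_u\le1/\theta(u)),\qquad\bar h=\frac1S\sum_{u\in\mathcal U}\theta(u)\tilde h_u .$$
By Lemma 4(ii) and Chebyshev's inequality, truncation removes $\nu_u$-mass at most $2/a^2$. Also $\int\tilde h_u^2\,d\mu\le1/\theta(u)$, and Lemma 4(iii) bounds each cross moment by $e$. Thus $\int\bar h^2\,d\mu\le1/S+e\le4$, and
$$\min_{u\in\mathcal U}\nu_u(E)\le\frac2{a^2}+\int_E\bar h\,d\mu\le\frac2{a^2}+2\sqrt{\mu(E)} .$$
Since $u_0$ and $a$ are arbitrary, the claim follows. ∎

**Lemma 6.** *Suppose $I(a)<\infty$ for some real $a$. For each $\epsilon>0$ there is a set $E$ with $\mu(E)\le\epsilon$ and*
$$\liminf_{u\to\infty}\nu_u(E)\ge g(a):=\int_{\max\{a+1,\,(a+1)/\sqrt2\}}^\infty\phi(y)\,dy .$$

*Proof.* If $D(u)\le M$, then $D\le e^3M$ on $[u,u+1]$ by Lemma 4(i). Finiteness of $I(a)$ therefore forces $D(u)\to\infty$.

Take $s_0>0$ so large that $D\ge1$ on $[s_0,\infty)$. Define $D_l=D(s_l)$ and $s_{l+1}=s_l+1/D_l$. Continuity of $D$ implies $s_l\to\infty$. On $[s_l,s_{l+1}]$, Lemma 4 gives
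$$|D(u)-D_l|\le C,\qquad\|\nu_u-\nu_{s_l}\|_{\rm TV}\le C/\sqrt{D_l}.\tag{A7}$$
Let $E_l=\{\log h_{s_l}\ge D_l+(a+1)\sqrt{D_l}\}$ and $E=\bigcup_lE_l$. Markov's inequality, the bound $e^{-\sqrt{D_l}}\le1/D_l$ and (A7) give
$$\mu(E_l)\le\frac{e^{-D_l-a\sqrt{D_l}}}{D_l}\le C_a\int_{s_l}^{s_{l+1}}e^{-D-a\sqrt D}\,du .$$
Hence $\mu(E)\le\epsilon$ if $s_0$ is large.

By Lemmas 3 and 4(ii), the standardized variable $\log h_{s_l}$ is asymptotically normal under $\nu_{s_l}$. Its mean before standardization is $D_l$ and its variance lies in $[D_l,2D_l]$, so $\liminf_l\nu_{s_l}(E_l)\ge g(a)$. The second bound in (A7) extends this to all large $u$. ∎

*Proof of part (a).* If $I(a)=\infty$ for all $a>0$, Lemmas 1 and 5 give
$$\liminf_{p\to0}\mu_p(E)\le2L\sqrt{\mu(E)}+\epsilon,$$
with $L$ independent of $E$. This implies condition (d) of Theorem 1.

If $I(a)<\infty$ for some $a>0$, apply Lemma 1 with $\epsilon=g(a)/2$. Lemma 6 then provides sets of arbitrarily small measure with $\liminf_{p\to0}\mu_p(E)\ge g(a)/(2L)$. So (d) fails.

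*Proof of part (b).* Fix $0<\epsilon<1/10$. Apply Lemma 6 with $a=-j$ and measure bound $\epsilon2^{-j}$, and take the union over $j\ge1$. Since $g(-j)\to1$, the resulting set $E$ has $\mu(E)\le\epsilon$ and $\nu_u(E^c)\to0$. Lemma 1 gives $\mu_p(E^c)\to0$. Choose $p_0$ with $\mu_p(E^c)\le\epsilon$ for $p\le p_0$. For each such $p$, Markov's inequality gives $A_p\mathbb I_E\ge3/4$ outside a set of measure at most $4\epsilon$.

For larger balls, let $F_i=\{z_i\le t\}$, with $t$ chosen so that $\mu(F_i)=1/2+\epsilon$. The centered indicators of the $F_i$ are orthogonal. Bessel's inequality therefore gives $A_p\mathbb I_{F_i}(x)\to1/2+\epsilon$ as $i\to\infty$, for every $x$ and $p$. By (A1), the convergence is uniform in $p\in[p_0,1]$. Fix $i$ such that $\inf_{p\ge p_0}A_p\mathbb I_{F_i}\ge(1+\epsilon)/2$ outside a set of measure at most $\epsilon$.

Take $\eta=\mathbb I_{E\cup F_i}$. For every $p\in(0,1]$,
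$$\mu\{\eta=0,\ A_p\eta\ge(1+\epsilon)/2\}\ge1/2-6\epsilon .$$
Choose $K$ with $r_K\le\epsilon^2/2$. Let $T$ be the measure of the set of queries having at least one of their $K$ nearest neighbors outside $E$. Treating $k\ge K$ and $k<K$ separately,
$$\min_kR_k\ge1/2-6\epsilon-\mu\{\Delta_K>\epsilon/2\}-T .$$
By Lemma 2, $\mathbb E\mu\{\Delta_K>\epsilon/2\}\le\epsilon$. Counting the sample points in $B_{M/n}(X)$ gives
$$\mathbb ET\le\mathbb P\big(\mathrm{Bin}(n,M/n)<K\big)+M\mu_{M/n}(E^c).$$
Letting $n\to\infty$ and then $M\to\infty$ shows that $\mathbb ET\to0$. Hence $\liminf_n\mathbb E\min_kR_k\ge1/2-7\epsilon$, and $\epsilon$ was arbitrary. ∎

### A.5 Proof of Theorem 3

*(a)* If eventually $D(u_n)\le M$, then Lemma 4 and the Cauchy–Schwarz inequality give $\nu_{u_n}(E)\le e^{2M}\sqrt{\mu(E)}$. By Lemma 1, $\limsup_n\mu_{k_n/n}(E)\le2\epsilon$ whenever $\mu(E)$ is small enough. Consistency follows from (A4) and Lemma 2.

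Otherwise, pass to a subsequence with $\sum_ne^{-D(u_n)/2}\le1/2$, and put
$$E=\bigcup_n\{\log h_{u_n}\ge D(u_n)/2\}.$$
Then $\mu(E)\le1/2$ by Markov's inequality, and $\nu_{u_n}(E^c)\le8/D(u_n)\to0$ by Chebyshev's inequality. For $\eta=\mathbb I_E$, Lemmas 1 and 2 show that, along this subsequence,
$$\hat\eta_{k_n}(X)\to1\quad\text{in probability}.\tag{A8}$$
The expected regret along it tends to $\mu(E^c)\ge1/2$.

*(b)* A sequence with a bounded subsequence fails for $\eta\equiv1/4$. A sequence with $k_n\ge cn$ infinitely often fails for $\eta=\mathbb I_E$ with $0<\mu(E)<c/2$. Part (a) covers all other sequences.

For a stopping rule, apply (A8) with $k_n=\lceil16\tau_n^2\rceil$. If $\hat\eta_{k_n}(x)>0.9$, the rule stops at some $k\le k_n$. Any stopping index satisfies $k>4\tau_n^2\ge k_n/5$ for large $n$. Fewer than $k_n/10<k/2$ of the first $k$ labels are zero, so the prediction is 1. The expected regret again tends to $\mu(E^c)$ along the subsequence. ∎

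### A.6 Proof of Theorem 4

Write $D(u)=\sum_i\psi(u-y_i)$, where
$$\psi(y)=\tfrac12[-\delta-\log(1-\delta)],\qquad\delta=\rho(1-\rho),\qquad\rho=(1+e^{-y})^{-1}.$$
The function $\psi$ is even, decreasing in $|y|$, and at most $e^{-2|y|}$. Use $d\rho=\delta\,dy$, the identity $1/\delta=1/\rho+1/(1-\rho)$ and $1-\delta=(1+\rho^3)/(1+\rho)$ to obtain
$$\int_{\mathbb R}\psi=-\frac12+\int_0^1\frac{\log(1+\rho)-\log(1+\rho^3)}{\rho}\,d\rho=-\frac12+\frac23\cdot\frac{\pi^2}{12}=\kappa^* .$$

Let $s(y)$ be the inverse of the increasing function $y(s)=\kappa s/\log s$ on $[3,\infty)$. Then $s'(y)=\kappa^{-1}\log y+O(\log\log y)$ as $y\to\infty$. The function $s\mapsto\psi(u-y(s))$ is bounded and unimodal, so its sum over the integers differs from its integral by $O(1)$. In the resulting integral $\int\psi(u-y)s'(y)\,dy$, the range $|y-u|>u/2$ contributes $o(1)$. Therefore
$$D(u)=\frac{\kappa^*}{\kappa}\log u+O(\log\log u).$$

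For each real $a$, the integrand of $I(a)$ is $u^{-\kappa^*/\kappa+o(1)}$. Thus every $I(a)$ is infinite when $\kappa>\kappa^*$, and every $I(a)$ is finite when $\kappa<\kappa^*$. When $\kappa=\kappa^*$, the integrand of $I(1)$ is eventually at most $u^{-1}\exp(-\frac12\sqrt{\log u})$, which is integrable. In all cases $D(u)\to\infty$. Theorems 2 and 3 give the conclusions. ∎
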